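# Nonnegativity-Preserving Transformations of Arbitrary Order for the Doubling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which rational approximations of the exponential start the doubling algorithm for $M$-matrix Riccati equations with nonnegative matrices. A real rational function $f$ with $f(0)=1$, $f'(0)=-1$ does so, for every $M$-matrix and all sufficiently large scaling parameters, if and only if the Taylor coefficients of $f(-t)$ are the run probabilities of a stationary one-dependent binary process in which a forbidden word remains forbidden when a letter is repeated. It follows that every Taylor polynomial of $e^{-z}$ of degree at least two fails. Nevertheless there is no order barrier: polynomials of arbitrarily high order succeed as soon as the parameter is at least the largest diagonal entry of the $M$-matrix. The sixth-order $(3,3)$ Padé approximant succeeds when the parameter is at least three times that entry, and no successful function of smaller degree has order above two.

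**AMS subject classifications**: 15A24, 65F45, 65L20, 60G10

**Key words**: Doubling algorithm, $M$-matrix Riccati equation, order barrier, Padé approximant, one-dependent process.

## 1 Introduction

Consider the algebraic Riccati equation and its dual,

$$XCX-AX-XD+B=0,\qquad YBY-DY-YA+C=0,\tag{1.1}$$

with $A\in\mathbb R^{m\times m}$ and $D\in\mathbb R^{n\times n}$, and put

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix}.$$

When $K$ is a nonsingular or an irreducible singular $M$-matrix, the equations have minimal nonnegative solutions $\Phi$ and $\Psi$. Doubling algorithms compute them by repeatedly squaring a rational function of $H$. The SDA [14] uses the Cayley transformation, the SDA-ss [4] the shift-and-shrink transformation $I-H/\gamma$, and the ADDA [18] a two-parameter Cayley transformation; see [3] for their probabilistic meaning. In each case the convergence theory rests on the signs of four initial matrices.

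Tang, Huang and Dong [17] observed that $I-H/\gamma$ is the first Taylor polynomial of $e^{-H/\gamma}$, the transformation used in [13] for the differential equation

$$X'=XCX-AX-XD+B,\qquad X(0)=0.\tag{1.2}$$

They wondered whether an approximation of higher order could be used, and went on to prove the required signs for one transformation of degree two. This suggests a general question. *Which approximations of the exponential give initial matrices with the right signs, and how accurate can they be?*

By a *transformation* we mean a real rational function $f=p/q$, with $p,q$ coprime, such that $f(0)=1$ and $f'(0)=-1$. It has *order at least* $\nu$ if $f(z)=e^{-z}+O(z^{\nu+1})$. For $\gamma>0$ the initial matrices are defined by

$$M_0\,q(H/\gamma)=L_0\,p(H/\gamma),\qquad M_0=\begin{pmatrix}E_0&0\\-H_0&I\end{pmatrix},\quad L_0=\begin{pmatrix}I&-G_0\\0&F_0\end{pmatrix}.\tag{1.3}$$

We call $f$ *admissible* if, for every $M$-matrix $K$ with any block sizes $n,m\ge1$ and for all sufficiently large $\gamma$,

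$$W=\begin{pmatrix}E_0&G_0\\H_0&F_0\end{pmatrix}\quad\text{exists and is nonnegative.}$$

As in [17], the bound on $\gamma$ may depend on $K$. The signs $E_0,F_0\le0$ in [17] are due only to a negative constant factor in the transformation.

If $B=C=0$, then $W=\operatorname{diag}(f(D/\gamma),f(-A/\gamma)^{-1})$. This case is governed by absolute monotonicity, studied by Bolley and Crouzeix [5], by van de Griend and Kraaijevanger [10], and recently by Ait-Haddou [2]. That theory gives necessary conditions, but it does not see the coupling between the blocks. Padé approximants have been used to start doubling in radiative transfer [8]. We know of no earlier transformation of order above two for which $W\ge0$ has been proved in the coupled case.

In this paper we prove the following.

* A transformation is admissible exactly when it is generated by a stationary one-dependent binary process whose forbidden words remain forbidden when a letter is repeated (Theorem 3.1).
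* No Taylor polynomial of degree at least two is admissible, and admissible transformations of degree at most two have order at most two (Corollary 3.1).
* For every $\nu$ there is a polynomial of order at least $\nu$ for which $W\ge0$ whenever $\gamma\ge\max_iK_{ii}$, the usual range for the SDA (Theorem 4.1).
* The $(3,3)$ Padé approximant, of order six, gives $W\ge0$ whenever $\gamma\ge3\max_iK_{ii}$ (Theorem 4.2).

The algebra of one-dependent processes and their representation by operators are known [1, 6, 7]. What is new here is their role in (1.3) and the construction of the processes that high order requires.

Section 2 expands $W$ as a sum over binary words. Section 3 characterizes admissibility and gives a criterion with an explicit bound on $\gamma$. The transformations of high order are constructed in Section 4. Section 5 treats the convergence of the resulting algorithm for (1.1) and its accuracy for (1.2).

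**Notation.** Inequalities between matrices are entrywise, $\rho$ is the spectral radius, and $\mu(K)=\max_iK_{ii}$. An $M$-matrix is a matrix $aI-\Omega$ with $\Omega\ge0$ and $a\ge\rho(\Omega)$; it may be singular or reducible. We put $P_1=\operatorname{diag}(I_n,0)$, $P_0=\operatorname{diag}(0,I_m)$ and $J=P_1-P_0$, so that $H=JK$. An index $i$ has *type* $\tau(i)=1$ if $i\le n$, and $\tau(i)=0$ otherwise. Words are finite, possibly empty, strings over $\{0,1\}$. A *proper cone* is a closed convex pointed cone with nonempty interior. The degree of $p/q$ is $\max(\deg p,\deg q)$.

## 2 Realizations and some lemmas

Let $h(t)=\sum_kh_kt^k$ be a real rational function with $h_0=1$. For a transformation we always take $h(t)=f(-t)$, so that $h_1=1$. A *realization* of $h$ consists of a real square matrix $U_1$, a column $u$ and a row $\ell$ such that

$$h(t)=1+t\,\ell(I-tU_1)^{-1}u.$$

Every such $h$ has a realization. Put $U_0=u\ell-U_1$. The formulas for rank-one updates give

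$$\bar h(t):=\frac1{h(-t)}=1+t\,\ell(I-tU_0)^{-1}u,\qquad h(t)=\frac{\det(I+tU_0)}{\det(I-tU_1)}.\tag{2.1}$$

For a word $w=w_1\cdots w_k$ let $U_w=U_{w_1}\cdots U_{w_k}$ and $r_h(w)=\ell U_wu$. Since $U_0+U_1=u\ell$,

$$r_h(1^k)=h_{k+1},\qquad r_h(v0w)+r_h(v1w)=r_h(v)\,r_h(w).\tag{2.2}$$

By induction on the number of zeros, (2.2) determines $r_h$, which is therefore independent of the realization. By (2.1), $r_h(0^k)=\bar h_{k+1}$.

We use two constructions. A polynomial of degree $d\ge1$ has the *shift realization*

$$U_1x=(x_2,\dots,x_d,0)^T,\qquad u=(h_1,\dots,h_d)^T,\qquad \ell x=x_1.$$

Realizations of $h'$ and $h''$ (primes are labels here) give the *product realization* of $h'h''$:

$$U_1=\begin{pmatrix}U_1'&0\\u''\ell'&U_1''\end{pmatrix},\quad U_0=\begin{pmatrix}U_0'&u'\ell''\\0&U_0''\end{pmatrix},\quad u=\begin{pmatrix}u'\\u''\end{pmatrix},\quad \ell=(\ell'\ \ \ell'').\tag{2.3}$$

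The first lemma collects standard facts; see [11, 12].

**Lemma 2.1.** *Let $K$ be a nonsingular or an irreducible singular $M$-matrix. Then $R=D-C\Phi$ and $S=A-B\Psi$ are $M$-matrices, and*

$$H\begin{pmatrix}I\\\Phi\end{pmatrix}=\begin{pmatrix}I\\\Phi\end{pmatrix}R,\qquad H\begin{pmatrix}\Psi\\I\end{pmatrix}=-\begin{pmatrix}\Psi\\I\end{pmatrix}S.$$

*In the nonsingular case, $R$ and $S$ are nonsingular and $\rho(\Psi\Phi)<1$. In the irreducible singular case, $\Phi>0$, $\Psi>0$ and $\rho(\Psi\Phi)\le1$.*

A process $(\xi_i)_{i\in\mathbb Z}$ with values in $\{0,1\}$ is *one-dependent* if $(\xi_j)_{j<i}$ and $(\xi_j)_{j>i}$ are independent for each $i$. The next lemma is also known [6, Section 4].

**Lemma 2.2.** *Let $h_1=1$. Then $r_h(w)\ge0$ for all $w$ if and only if there is a stationary one-dependent process with $\mathbb P(\xi_1=\dots=\xi_k=1)=h_{k+1}$ for all $k\ge1$. In that case $r_h(w)=\mathbb P(\xi_1\cdots\xi_k=w)$ for every word $w$ of length $k$.*

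*Proof.* The word probabilities of such a process satisfy (2.2), so they equal $r_h$. Conversely, let $r_h\ge0$. Taking $v$ or $w$ empty in (2.2) gives the consistency conditions for a stationary process. The general case of (2.2) says that this process is one-dependent. □

For example, the coefficients of $e^t$ belong to the process of descents in a sequence of independent uniform random variables.

**Lemma 2.3.** *Take a realization of $h(t)=f(-t)$. Put $Z=-K/\gamma$ and $\mathcal U=U_1\otimes P_1+U_0\otimes P_0$. If $I-\mathcal U(I\otimes Z)$ is nonsingular, then (1.3) has the unique solution*

$$W=I+(\ell\otimes Z)\big(I-\mathcal U(I\otimes Z)\big)^{-1}(u\otimes I).\tag{2.4}$$

*In particular, for large $\gamma$,*

$$W_{ij}=\delta_{ij}+\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}r_h\big(\tau(i_1)\cdots\tau(i_k)\big)\,Z_{ii_1}Z_{i_1i_2}\cdots Z_{i_kj}.\tag{2.5}$$

*Proof.* Write $p,q$ for $p(H/\gamma),q(H/\gamma)$. Comparing block rows shows that (1.3) is equivalent to

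$$W(P_1q+P_0p)=P_1p+P_0q.\tag{2.6}$$

Let $Z$ be any sufficiently small real matrix, and let $x$ be a vector. Put

$$Y=(I-U_1\otimes JZ)^{-1}(u\otimes x),\qquad y=x+(\ell\otimes JZ)Y=f(H/\gamma)x.$$

Then $P_0x=P_0y+(\ell\otimes P_0Z)Y$. Substituting this in $Y=u\otimes x+(U_1\otimes JZ)Y$ gives

$$Y=u\otimes(P_1x+P_0y)+\mathcal U(I\otimes Z)Y.$$

Moreover $P_1y+P_0x=P_1x+P_0y+(\ell\otimes Z)Y$. Hence the matrix (2.4) maps $P_1x+P_0y$ to $P_1y+P_0x$, which proves (2.6) for small $Z$. Both sides of (2.6) are rational in $Z$, so it holds wherever (2.4) is defined.

If $(P_1q+P_0p)x=0$, then (2.6) gives $px=qx=0$, and $x=0$ by coprimality. Thus the solution is unique. Finally, (2.5) is the Neumann series of (2.4). □

## 3 Initial process based on an admissible transformation

**Theorem 3.1.** *A transformation $f$ is admissible if and only if there is a stationary one-dependent process with values in $\{0,1\}$ such that*

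*(a) $\mathbb P(\xi_1=\dots=\xi_{k-1}=1)=(-1)^kf^{(k)}(0)/k!$ for all $k\ge2$;*

*(b) if a word $vsw$, with $s\in\{0,1\}$, has probability zero, then so has $vssw$.*

*If $f$ is not admissible, there is an irreducible nonsingular $M$-matrix for which $W$ has a negative entry for all sufficiently large $\gamma$.*

*Proof.* Write $r=r_h$. Given a word $w$ of length $k$, take indices $0,1,\dots,k+1$ of types $1,w_1,\dots,w_k,0$. Let $K=2I-\Pi$, where $\Pi$ is the permutation matrix of the cycle $0\to1\to\dots\to k+1\to0$. After sorting the indices by type, this is an irreducible nonsingular $M$-matrix in the required block form. Let $w^{[l]}$ denote $w$ with its $l$th letter repeated. By (2.5),

$$W_{0,k+1}=\frac{r(w)}{\gamma^{k+1}}-\frac{2}{\gamma^{k+2}}\Big(r(1w)+r(w0)+\sum_{l=1}^kr(w^{[l]})\Big)+O(\gamma^{-k-3}).$$

If $r(w)<0$, this entry is negative for large $\gamma$. The same is true if $r\ge0$ on all words, $r(w)=0$, and some $r(w^{[l]})>0$. By Lemma 2.2, this proves necessity, and the last assertion will follow from sufficiency.

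Now assume (a) and (b), and fix an $M$-matrix $K$. The diagonal entries of $W$ tend to $1$ as $\gamma\to\infty$. For $i\ne j$, call a walk $i,i_1,\dots,i_k,j$ *effective* if its term in (2.5) is nonzero. If there is no effective walk, then $W_{ij}=0$.

Suppose that an effective walk has two equal consecutive indices, and delete one of them, keeping the endpoints. The word of the walk then loses its first letter, its last letter, or one of two equal adjacent letters. In the first two cases its probability cannot decrease, and in the third it remains positive by (b). So the shorter walk is effective.

Consequently the shortest effective walks use only off-diagonal entries of $Z$, and their terms are positive. The first nonzero coefficient of $W_{ij}$, as a power series in $1/\gamma$, is therefore positive. □

**Corollary 3.1.** *The following transformations are not admissible:*

*(a) the Taylor polynomials of $e^{-z}$ of degree $d\ge2$;*

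*(b) the $(d,d)$ Padé approximants of $e^{-z}$ with $d\ge2$ even;*

*(c) all transformations of degree at most two and order at least three.*

*Proof.* (a) Let $h(t)=\sum_{k\le d}t^k/k!$. Differentiation shows that

$$e^th(-t)=1+(-1)^d\chi(t),\qquad \chi(t)=\frac1{d!}\int_0^tx^de^x\,dx.$$

Hence $\bar h=e^t-(-1)^de^t\chi+O(t^{2d+2})$. As $d\ge2$, this gives

$$\bar h_{d+1}=\frac{1-(-1)^d}{(d+1)!},\quad \bar h_{d+2}=\frac{1-(-1)^d(2d+3)}{(d+2)!},\quad \bar h_{d+3}=\frac{1-(-1)^d\big(2(d+2)^2-1\big)}{(d+3)!}.$$

For even $d$ we have $r_h(0^{d+1})=\bar h_{d+2}<0$. For odd $d$, (2.2) yields

$$r_h(0^d1)=\bar h_{d+1}-\bar h_{d+2}=0,\qquad r_h(0^d11)=\tfrac12\bar h_{d+1}-\bar h_{d+2}+\bar h_{d+3}=\frac1{d!\,(d+3)}.$$

Thus $r_h(0^d10)=r_h(0^d1)-r_h(0^d11)<0$.

(b) If $f$ is admissible, then $h$ and $\bar h$ have nonnegative coefficients. By Pringsheim's theorem, each is a polynomial or has a positive pole among its poles of least modulus. The Padé denominator of $e^t$ is a multiple of $\int_0^\infty e^{-x}x^d(x-t)^d\,dx$, which has no real zero for even $d$. This obstruction is classical [10].

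(c) The order conditions give

$$h(t)=\frac{1+(1-a)t+(1/3-a/2)t^2}{1-at+(a/2-1/6)t^2}$$

for some real $a$. There is no cancellation, since degree one allows order two at most. Passing from $h$ to $\bar h$ replaces $a$ by $1-a$, so we may assume $a\ge1/2$. The denominator must have a real zero, which forces $a\ge1+1/\sqrt3$. The reciprocals of the two poles of $\bar h$ then have negative product $1/3-a/2$ and negative sum $1-a$. So $\bar h$ has a unique pole of least modulus, and this pole is negative, a contradiction. □

**Remark 3.1.** For odd $d$ in (a), both $h$ and $\bar h=e^t/(1-\chi)$ have nonnegative coefficients; Gessel [9] gave a combinatorial interpretation of the latter. The failure appears only on words containing both letters, that is, only through the coupling of the blocks.

We next give a criterion with an explicit bound on $\gamma$. It adapts Kraaijevanger's condition for Runge–Kutta methods [15] by imposing it on both $U_1$ and $U_0$ and by allowing a general cone.

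**Definition 3.1.** Let $\theta>0$, suppose that $\Gamma_s=(I+\theta U_s)^{-1}$ exists for $s=0,1$, and put

$$\widetilde U_s=\Gamma_sU_s,\qquad u_s=\Gamma_su,\qquad \ell_s=\ell\Gamma_s,\qquad c_s=1-\theta\ell\Gamma_su.$$

The realization is *$\theta$-positive* if there is a proper cone $\mathcal C$ such that $u,u_0,u_1\in\operatorname{int}\mathcal C$ and, for $s=0,1$,

$$\widetilde U_s\mathcal C\subseteq\mathcal C,\qquad \ell_s\ge0\ \text{on }\mathcal C,\qquad c_s>0.$$

**Lemma 3.1.** *If $h'$ and $h''$ have $\theta$-positive realizations, then so has $h'h''$. If $h$ has a $\theta$-positive realization and $\lambda>0$, then $h(\lambda t)$ has a $(\theta/\lambda)$-positive realization.*

*Proof.* For (2.3), block inversion gives $c_1=c_1'c_1''$ and

$$\widetilde U_1=\begin{pmatrix}\widetilde U_1'&0\\u_1''\ell_1'&\widetilde U_1''\end{pmatrix},\qquad u_1=\begin{pmatrix}u_1'\\c_1'u_1''\end{pmatrix},\qquad \ell_1=(c_1''\ell_1'\ \ \ell_1'').$$

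For $s=0$ the roles of the two factors are exchanged. So the cone $\mathcal C'\times\mathcal C''$ works. For the second claim use the realization $(\lambda U_1,u,\lambda\ell)$. □

**Theorem 3.2.** *Let $f$ be a transformation such that $f(-t)$ has a $\theta$-positive realization. For every $M$-matrix $K$ and every positive $\gamma\ge\mu(K)/\theta$, the matrix $W$ exists, is nonnegative and has a positive diagonal. Moreover, $f(z)$ and $1/f(-z)$ have modulus at most one for $|z-\theta|\le\theta$, and less than one for $|z-\theta|<\theta$.*

*Proof.* Write $Z=\Omega-\theta I$. Then $\Omega\ge0$ and $\rho(\Omega)\le\theta$. Put $\mathcal N=I\otimes\Omega$ and $\widetilde{\mathcal U}=\sum_s\widetilde U_s\otimes P_s$. We have

$$I-\mathcal U(I\otimes Z)=(I+\theta\,\mathcal U)(I-\widetilde{\mathcal U}\mathcal N).$$

Both $\widetilde{\mathcal U}$ and $\mathcal N$ preserve the product $\mathcal K$ of $n+m$ copies of $\mathcal C$.

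Since $u_s=u-\theta\widetilde U_su$ is an interior point, there is $\delta\in(0,1)$ with $(1-\delta)u-\theta\widetilde U_su\in\mathcal C$ for both $s$. Choose $\theta'>\theta$ such that $\omega=(1-\delta)\theta'/\theta<1$. The vector $v=(\theta'I-\Omega)^{-1}\mathbf 1$ is positive and satisfies $\Omega v\le\theta'v$. Therefore

$$(\omega I-\widetilde{\mathcal U}\mathcal N)(u\otimes v)\in\mathcal K.$$

As $u\otimes v$ is interior to $\mathcal K$, it follows that $\rho(\widetilde{\mathcal U}\mathcal N)\le\omega<1$. Lemma 2.3 now applies. Using $I-\theta\widetilde U_s=\Gamma_s$, we can rewrite (2.4) as

$$W=\sum_sc_sP_s+\Big(\sum_s\ell_s\otimes P_s\Big)\mathcal N\sum_{k\ge0}(\widetilde{\mathcal U}\mathcal N)^k\Big(\sum_su_s\otimes P_s\Big).$$

Every term is nonnegative, and the first has a positive diagonal.

We also have $\rho(\theta\widetilde U_s)\le1-\delta$. So the scalar form of the same expansion,

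$$f(z)=c_1+\sum_{k\ge0}\ell_1\widetilde U_1^ku_1\,(\theta-z)^{k+1},$$

converges for $|z-\theta|\le\theta$. It is nonconstant, has nonnegative coefficients, and equals $1$ at $z=0$. This gives the bounds on $f$. Those on $1/f(-z)$ follow with $s=0$. □

**Remark 3.2.** General cones are essential. By (2.1),

$$\log h(t)=\sum_{j\ge1}\big(\operatorname{tr}U_1^j-(-1)^j\operatorname{tr}U_0^j\big)\frac{t^j}{j}.$$

Order three thus requires $\operatorname{tr}U_1+\operatorname{tr}U_0=1$ and $\operatorname{tr}U_1^3+\operatorname{tr}U_0^3=0$. This is impossible if $U_0$ and $U_1$ are entrywise nonnegative. In particular, by (2.3), products of factors $1-az$ and $(1+bz)^{-1}$ with $a,b>0$ have order at most two. After normalization, this includes the transformations in [4, 14, 17, 18].

## 4 Transformations of high order

For a real polynomial $h(t)=\prod_i(1+\lambda_it)$ put $\pi_j(h)=\sum_i\lambda_i^j$. If $h_1>0$, the transformation $h(-z/h_1)$ has order at least $\nu$ exactly when

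$$\pi_2(h)=\dots=\pi_\nu(h)=0.\tag{4.1}$$

The main task is to find, for each $j\ge2$, a polynomial with $r_h\ge0$ and $\pi_j(h)<0$. We do this by multiplying a suitable polynomial twice by factors

$$\psi_N(t)=(1+N^{-2/3}t)^N.$$

For fixed $a\ge1$, the coefficient of $t^a$ in $\psi_N$ tends to infinity with $N$, whereas $0<\pi_j(\psi_N)\le1$ for all $j\ge2$. By (2.3), $\psi_N$ has an entrywise nonnegative realization with $u=\mathbf 1$.

The first lemma is a variant of Pólya's theorem on positive polynomials [16].

**Lemma 4.1.** *Let $a(y)=\sum_la_ly^l$ be positive on $[0,1)$, and let $a_l\to a_\infty>0$. For each sufficiently large $N$, the Taylor coefficients of $a(y)/\psi_N(-y)$ have a positive infimum.*

*Proof.* Let $a^{(b)}$ be the partial sum of degree $b$. Consider only those $b$ for which $a_l\ge a_\infty/2$ for all $l\ge b$. The sets $\{y\ge0:a^{(b)}(y)\le0\}$ are compact, decrease with $b$, and have empty intersection. So we can fix $b$ and $c>0$ with $a^{(b)}(y)\ge c(1+y)^b$ for all $y\ge0$.

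Write $1/\psi_N(-y)=\sum_l\beta_ly^l$. Then $\beta_{l-1}=\sigma_l\beta_l$, where $\sigma_l=N^{2/3}l/(N+l-1)$ for $l\ge1$, and we set $\sigma_l=0$ for $l\le0$. These numbers satisfy $0\le\sigma_l-\sigma_{l-1}\le N^{-1/3}$. The coefficient of $y^l$ in $a^{(b)}(y)/\psi_N(-y)$ is therefore

$$\beta_l\sum_{i=0}^ba_i\,\sigma_l\sigma_{l-1}\cdots\sigma_{l-i+1}=\beta_l\Big(a^{(b)}(\sigma_l)+O\big(N^{-1/3}(1+\sigma_l)^b\big)\Big),$$

uniformly in $l$. For large $N$ all these coefficients are positive. The remainder $a-a^{(b)}$ adds a nonnegative amount to each, and at least $a_\infty/2$ when $l>b$. □

The next lemma passes from the words $0^l1^a$ to all words.

**Lemma 4.2.** *Let $\phi$ be a real polynomial of degree $d$ with $\phi(0)=1$, with a simple zero at $-1$, and with all other zeros outside the closed unit disc. Suppose that*

$$\inf\{r_\phi(0^l1^a):\ l\ge0,\ 0\le a<d\}>0.\tag{4.2}$$

*Then $r_{\phi\psi_N}\ge0$ on all words for every sufficiently large $N$.*

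*Proof.* In (2.3), let single primes refer to the nonnegative realization of $\psi_N$, and double primes to the shift realization of $\phi$. The matrix $U_1''$ is nilpotent, and $\det(I+tU_0'')=\phi(t)$. So there is $\Lambda$ with $\|(U_s'')^k\|\le\Lambda$ for all $k\ge0$ and $s=0,1$.

For $c>0$ consider the convex cone

$$\mathcal H=\{y:\ \ell''(U_0'')^ly\ge c\|y\|\ \text{ for all }l\ge0\}.$$

By (4.2) we can fix $c$ so small that $\mathcal H$ contains all the vectors $(U_1'')^au''$, $a\ge0$, and all $u''+y$ with $\|y\|\le c$. We also require $c\|u''\|\le\Lambda$. Take $N$ so large that the coefficients of $t,\dots,t^d$ in $\psi_N$ are at least $\Lambda^2/c^2$. Define

$$\mathcal S_1=\{(x,y):x\ge0,\ y\in\mathcal H\},\qquad \mathcal S_0=\{(x,y):x\ge(c/\Lambda)\|y\|u',\ \ell''y\ge0\}.$$

Both sets contain $u$, and $\ell$ is nonnegative on both. Splitting a word into runs, we see that it suffices to prove $U_0^b\mathcal S_1\subseteq\mathcal S_0$ and $U_1^a\mathcal S_0\subseteq\mathcal S_1$ for all $a,b\ge1$.

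Let $(x,y)\in\mathcal S_1$ and $(x_b,y_b)=U_0^b(x,y)$. Then $y_b=(U_0'')^by$, so $\ell''y_b\ge0$. By induction on $b$,

$$x_b=U_0'x_{b-1}+(\ell''y_{b-1})u'\ge c\|y\|u'\ge(c/\Lambda)\|y_b\|u'.$$

Thus $(x_b,y_b)\in\mathcal S_0$.

Now let $(x,y)\in\mathcal S_0$. The first component of $U_1^a(x,y)$ is nonnegative, and the second is

$$(U_1'')^ay+\sum_{i=0}^{a-1}\big(\ell'(U_1')^{a-1-i}x\big)(U_1'')^iu''.$$

Each term of the sum lies in $\mathcal H$. If $a\ge d$, the first term $(U_1'')^ay$ vanishes. If $a<d$, note that $\ell'(U_1')^{a-1}u'$ is the coefficient of $t^a$ in $\psi_N$. Hence the scalar factor in the term $i=0$ is at least

$$\frac c\Lambda\|y\|\cdot\frac{\Lambda^2}{c^2}\ge\frac{\|(U_1'')^ay\|}{c}.$$

This term together with $(U_1'')^ay$ therefore lies in $\mathcal H$, and so does the whole vector. □

**Lemma 4.3.** *For every $j\ge2$ there is a real polynomial $h$ with $h_0=1$, $h_1>0$, $r_h\ge0$ and $\pi_j(h)<0$.*

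*Proof.* For a function $h$ with a realization, put

$$\Theta_h(x,y)=\sum_{a,l\ge0}r_h(0^l1^a)x^ay^l=\ell(I-yU_0)^{-1}(I-xU_1)^{-1}u.$$

Use (2.1), $u\ell=U_0+U_1$, and the identity $x(I-yU_0)+y(I-xU_1)+xy(U_0+U_1)=(x+y)I$. They give

$$(x+y)\Theta_h=\frac{h(x)}{h(-y)}-1,\qquad\text{and hence}\qquad \Theta_{h\psi}=\Theta_h\,\frac{\psi(x)}{\psi(-y)}+\Theta_\psi.\tag{4.3}$$

Let $\vartheta=2\pi/(3j)$ and $\kappa=2^{j+2}$, and put

$$g(t)=1+t\cos\vartheta+t^2/4,\qquad \phi_0(t)=(1+t)g(t)^\kappa.$$

The zeros of $g$ are nonreal and have modulus $2$. Also $\pi_j(g)=2^{1-j}\cos j\vartheta=-2^{-j}$, so $\pi_j(\phi_0)=-3$. By (4.3),

$$\Theta_{\phi_0}=\frac1{1-y}\Big(\frac{g(x)}{g(-y)}\Big)^\kappa+\frac{\cos\vartheta+(x-y)/4}{g(-y)}\sum_{i=0}^{\kappa-1}\Big(\frac{g(x)}{g(-y)}\Big)^i.$$

This is a polynomial of degree $2\kappa$ in $x$. Since $\cos\vartheta\ge1/2$, each of its $2\kappa+1$ coefficients is a rational function of $y$ that is positive on $[0,1)$. Each has exactly one pole in $|y|<2$, a simple one at $y=1$, and its Taylor coefficients tend to a positive limit. So Lemma 4.1 applies to all of them.

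Take $N\ge2$ large and put $\phi=\phi_0\psi_N$, of degree $2\kappa+N+1$. The coefficients of $\Theta_{\psi_N}$ are nonnegative, and $\psi_N(x)$ has positive coefficients up to degree $N$. By (4.3), $\phi$ satisfies (4.2). Its zeros are as Lemma 4.2 requires. Hence $h=\phi\psi_{N'}$ has $r_h\ge0$ for large $N'$. Finally $h_1>0$ and $\pi_j(h)\le-3+1+1<0$. □

Let $\mathcal A$ be the set of real polynomials with $h_0=1$ and $h_1>0$ that have a realization which is $\theta$-positive for all sufficiently small $\theta$. By Lemma 3.1, $\mathcal A$ is closed under products and under $t\mapsto\lambda t$ with $\lambda>0$. It contains $1+t$.

**Lemma 4.4.** *A real polynomial $h$ of degree $d$ with $h_0=1$, $h_1>0$ and $r_h\ge0$ is a limit of polynomials in $\mathcal A$ of degree at most $d$.*

*Proof.* By scaling we may assume $h_1=1$. Use the shift realization, and put

$$\mathcal C=\{x:\ \ell U_wx\ge0\text{ for all words }w\}.$$

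This closed convex cone lies in the nonnegative orthant, contains $u$, and is invariant under $U_0$ and $U_1$. Write $X\preceq Y$ if $(Y-X)\mathcal C\subseteq\mathcal C$. From $0\preceq U_1\preceq u\ell$ and $(u\ell)^2=u\ell$ we get $0\preceq U_1^k\preceq u\ell$ for $k\ge1$. Thus $u\pm U_1^ku\in\mathcal C$ for $k\ge0$. The vectors $U_1^ku$ span $\mathbb R^d$ because $h_d\neq0$, so $u\in\operatorname{int}\mathcal C$.

For $0<\delta<1/2$ put

$$V_1=(1-2\delta)U_1(I-\delta U_1)^{-1},\qquad V_0=u\ell-V_1.$$

As $V_1$ is nilpotent, $(V_1,u,\ell)$ realizes a polynomial of degree at most $d$. This polynomial tends to $h$ as $\delta\to0$. Summing the geometric series gives $0\preceq V_1\preceq(1-\delta)u\ell$. Hence $\delta u\ell\preceq V_0\preceq u\ell$, and $0\preceq V_s^k\preceq u\ell$ for $k\ge1$. For small $\theta$ it follows that

$$\begin{aligned}(I+\theta V_1)^{-1}V_1&=(1-2\delta)U_1\big(I-(\delta-\theta+2\delta\theta)U_1\big)^{-1}\succeq0,\\ (I+\theta V_0)^{-1}V_0&\succeq\Big(\delta-\frac\theta{1-\theta}\Big)u\ell\succeq0,\\ \ell(I+\theta V_s)^{-1}x&\ge\Big(1-\frac\theta{1-\theta}\Big)\ell x\ge0\qquad(x\in\mathcal C).\end{aligned}$$

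The remaining conditions of Definition 3.1 hold because $u_s\to u$ and $c_s\to1$ as $\theta\to0$. □

**Theorem 4.1.** *For every $\nu\ge2$ there is a polynomial transformation $f$ of order at least $\nu$ such that $f(-t)$ has a $\theta$-positive realization with $\theta\ge1$. In particular, $W$ exists and is nonnegative for every $M$-matrix $K$ and every positive $\gamma\ge\mu(K)$.*

*Proof.* Let

$$\Sigma=\{(\pi_2(h),\dots,\pi_\nu(h)):h\in\mathcal A\}\subseteq\mathbb R^{\nu-1}.$$

This set is closed under addition and under the maps $(x_j)\mapsto(\lambda^jx_j)$ with $\lambda>0$. Each coordinate takes both signs on $\Sigma$: the positive sign at $h=1+t$, and the negative sign by Lemmas 4.3 and 4.4. We show that $0\in\Sigma$.

Consider a nonzero linear form $\sum_ja_jx_j$, and let $j$ be the largest index with $a_j\ne0$. Choose a point of $\Sigma$ with $a_jx_j<0$ and dilate it by a large $\lambda$. The form is negative at the resulting point. So no closed half-space through the origin contains $\Sigma$, and the convex cone generated by $\Sigma$ is all of $\mathbb R^{\nu-1}$.

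Next consider the polynomials $\prod_{i=1}^{\nu-1}(1+\lambda_it)$ with distinct $\lambda_i>0$. The Jacobian of $(\pi_2,\dots,\pi_\nu)$ with respect to the $\lambda_i$ is a nonzero multiple of a Vandermonde determinant. Hence $\Sigma$ contains a ball, with center $x$ and radius $\epsilon$, say. For each integer $b\ge1$ it then contains the ball with center $bx$ and radius $b\epsilon$.

Write $-x=\sum_ia_iv_i$, a finite sum with $a_i\ge0$ and $v_i\in\Sigma$. The point $y=-\sum_i\lfloor ba_i\rfloor v_i$ lies within $\sum_i\|v_i\|$ of $bx$, so $y\in\Sigma$ for large $b$. Therefore $0=y+\sum_i\lfloor ba_i\rfloor v_i\in\Sigma$.

We have found $h\in\mathcal A$ satisfying (4.1), with a $\theta_0$-positive realization for some $\theta_0>0$. Choose an integer $b$ with $bh_1\theta_0\ge1$, and put $f(z)=h(-z/(bh_1))^b$. Then $f$ has order at least $\nu$. By Lemma 3.1, $f(-t)$ has a $(bh_1\theta_0)$-positive realization, and Theorem 3.2 completes the proof. □

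This proof gives no useful bound on the degree. If denominators are allowed, there is an explicit example of degree three, the least degree that Corollary 3.1(c) permits.

**Theorem 4.2.** *Let*

$$f(z)=\frac{1-z/2+z^2/10-z^3/120}{1+z/2+z^2/10+z^3/120}$$

*be the $(3,3)$ Padé approximant of $e^{-z}$, which has order six. Then $f(-t)$ has a $\frac13$-positive realization. In particular, $W$ exists and is nonnegative for every $M$-matrix $K$ and every positive $\gamma\ge3\mu(K)$.*

*Proof.* Take $u=(1,0,0)^T$, $\ell=u^T$ and

$$U_1=\begin{pmatrix}1/2&-1/2&0\\1/6&0&-1/6\\0&1/10&0\end{pmatrix}.$$

Then $U_0=\Delta U_1\Delta$ with $\Delta=\operatorname{diag}(1,-1,1)$. Also $\det(I-tU_1)=1-t/2+t^2/10-t^3/120$. By (2.1), this realizes $f(-t)$. Put

$$\Xi=\begin{pmatrix}16&0&64\\0&-100&0\\64&0&-75\end{pmatrix},\qquad T=I+3U_1^{-1}=\begin{pmatrix}7&0&30\\0&1&30\\6&-18&31\end{pmatrix}.$$

Let $\mathcal C=\{x:x_1\ge0,\ x^T\Xi x\ge0\}$. This is the cone over a filled ellipse in the plane $x_1=1$, on which $|x_2|<1$ and $|x_3|<2$. It is invariant under $\Delta$ and has $u$ in its interior. So it suffices to check Definition 3.1 for $s=1$.

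With $\theta=1/3$ we have $\theta\widetilde U_1=T^{-1}$ and $\Gamma_1=I-T^{-1}$. The matrix

$$225\,\Xi-T^T\Xi T=\begin{pmatrix}140&-36&-418\\-36&1900&-4290\\-418&-4290&11760\end{pmatrix}$$

has leading principal minors $140$, $264704$ and $75257600$, so it is positive definite. Hence $T^{-1}\mathcal C\subseteq\mathcal C\cup(-\mathcal C)$. Since $\mathcal C\setminus\{0\}$ is connected and $T^{-1}u=(571,180,-6)^T/3817$, we conclude that $T^{-1}\mathcal C\subseteq\mathcal C$. Finally,

$$u_1=\tfrac6{3817}(541,-30,1)^T\in\operatorname{int}\mathcal C,\qquad \ell_1=\tfrac6{3817}(541,90,5),\qquad c_1=\tfrac{2735}{3817}.$$

The bounds on the ellipse show that $\ell_1\ge0$ on $\mathcal C$. □

## 5 Algorithm and convergence

Only the initial step of the usual iteration changes.

**Algorithm 5.1.** (1) Choose $f$ and $\gamma$, and compute $E_0,F_0,G_0,H_0$ from (2.6).

(2) For $k\ge0$ compute

$$\begin{aligned}E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\ F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.\end{aligned}$$

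Once the initial signs are known, the convergence proof follows the lines of [12, 14].

**Theorem 5.1.** *Let $K$ be a nonsingular or an irreducible singular $M$-matrix. Suppose either that $f$ is admissible and $\gamma$ is sufficiently large, or that $f(-t)$ has a $\theta$-positive realization and $\gamma\ge\mu(K)/\theta$. Let $\mathcal P$ and $\mathcal Q$ be the values of $f(z)$ at $R/\gamma$ and of $1/f(-z)$ at $S/\gamma$. Then Algorithm 5.1 is well defined, all its iterates are nonnegative, $G_k$ and $H_k$ are nondecreasing, and*

$$0\le\Phi-H_k\le\mathcal Q^{2^k}\Phi\,\mathcal P^{2^k},\qquad 0\le\Psi-G_k\le\mathcal P^{2^k}\Psi\,\mathcal Q^{2^k}.\tag{5.1}$$

*Unless $R$ and $S$ are both singular, $\rho(\mathcal P)\rho(\mathcal Q)<1$, so the convergence is quadratic.*

*Proof.* The matrix $W$ is nonnegative with a positive diagonal. The same holds for $\operatorname{diag}(\mathcal P,\mathcal Q)$, because it is the matrix $W$ belonging to the $M$-matrix $\operatorname{diag}(R,S)$, and $\mu(\operatorname{diag}(R,S))\le\mu(K)$.

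Define $M_k,L_k$ as in (1.3). If $I-G_kH_k$ is nonsingular, the doubling step has the form $M_{k+1}=\check MM_k$, $L_{k+1}=\check LL_k$ with $\check ML_k=\check LM_k$; see [14]. Together with (1.3) and Lemma 2.1, this shows that, as long as the iteration is defined,

$$\begin{aligned}E_k&=(I-G_k\Phi)\mathcal P^{2^k},&\Phi-H_k&=F_k\Phi\,\mathcal P^{2^k},\\ F_k&=(I-H_k\Psi)\mathcal Q^{2^k},&\Psi-G_k&=E_k\Psi\,\mathcal Q^{2^k}.\end{aligned}\tag{5.2}$$

Suppose that the $k$th iterates are nonnegative and that $E_k,F_k$ have positive diagonals. Then (5.2) gives $H_k\le\Phi$ and $G_k\le\Psi$, with strict inequalities in the irreducible singular case. By Lemma 2.1, $\rho(G_kH_k)<1$ in both cases. So the next step is defined, preserves these properties, and does not decrease $G_k$ or $H_k$. This completes the induction. Also (5.2) gives $E_k\le\mathcal P^{2^k}$ and $F_k\le\mathcal Q^{2^k}$, and (5.1) follows.

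It remains to show that $\rho(\mathcal P)\le1$, strictly if $R$ is nonsingular, and likewise for $\mathcal Q$ and $S$. Under the first hypothesis, this holds because nonzero eigenvalues of an $M$-matrix have positive real part and $f(z)=1-z+O(z^2)$. Under the second, the eigenvalues of $R/\gamma$ lie in $|z-\theta|\le\theta$, and in the interior of this disc if $R$ is nonsingular. The same is true for $S$, so Theorem 3.2 applies. □

The order of $f$ governs the accuracy of the iterates as approximations to (1.2). For $K$ as in Theorem 5.1, the solution $X(t)$ of (1.2) exists for all $t\ge0$; see [13].

**Corollary 5.1.** *Let $K$ be as in Theorem 5.1, let $f$ be admissible of order at least $\nu$, and fix $t>0$. With $\gamma=2^k/t$, the $k$th iterate satisfies, as $k\to\infty$,*

$$0\le H_k\le\Phi,\qquad H_k=X(t)+O(2^{-k\nu}).$$

*Proof.* The bounds come from Theorem 5.1. Partition $T(t)=e^{-tH}$ like $H$. As long as $T_{22}$ is nonsingular, differentiation shows that $-T_{22}^{-1}T_{21}=X$ and $T_{22}'=T_{22}(A-XC)$. Since $X$ exists globally, Liouville's formula shows that $T_{22}$ never becomes singular.

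The doubling relations give $M_k=L_kf(H/\gamma)^{2^k}$, and $f(H/\gamma)^{2^k}=T(t)+O(2^{-k\nu})$. Comparing the second block rows yields $H_k=-T_{22}^{-1}T_{21}+O(2^{-k\nu})$. □

## 6 Conclusions

The rational transformations that start the doubling algorithm with nonnegative matrices are described exactly by one-dependent binary processes. Raising the degree of the Taylor polynomial in the shift-and-shrink transformation always destroys this property, and products of the known transformations cannot exceed order two. Yet polynomials of every order retain it, and so does the sixth-order Padé approximant.

The gain from high order lies in the approximation of the differential equation. We do not claim that it accelerates convergence to $\Phi$, and we report no numerical comparisons. Two questions remain open: the least degree of an admissible polynomial of a given order, and the admissibility of the $(d,d)$ Padé approximants for odd $d\ge5$.
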